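\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\SAFE}{\mathsf{SAFE}}
\newcommand{\REACH}{\mathsf{REACH}}
\newcommand{\Post}{\mathbf{Post}^*}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A Short Undecidability Proof for the Parameterized Verification
of Five Oblivious Robots on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider anonymous oblivious robots that run a protocol, given by a
quantifier-free Presburger formula, on a ring of unspecified size.
Sangnier, Sznajder, Potop-Butucaru and Tixeuil proved that safety is
undecidable for asynchronous robots, and that reachability is undecidable
for synchronous, semi-synchronous and asynchronous robots. We derive both
theorems from one short reduction from the halting problem. It uses five
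robots, where the original safety proof uses 42, and it extends to any
larger fixed number. Only the protocol varies in the reduction: all ring
sizes are allowed, the safety property is the absence of collisions, and
the reachability goal is a fixed formula.
\end{abstract}

\section{Introduction}

The robots of this paper occupy the nodes of a ring and follow the model
of Suzuki and Yamashita~\cite{SY}. They have no names, no memory of
earlier cycles and no shared orientation. Each of them repeatedly looks at
the ring and, depending on what it saw, stays put or steps to a neighboring
node. They may act all together, in groups chosen by a scheduler, or
asynchronously. In the last case, arbitrarily many events can separate a
look from the move that it causes.

The parameterized verification problem fixes the number of robots and asks
whether a protocol is correct on all rings and from all admissible initial
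configurations. A reduction from the halting problem meets two obstacles.
Memoryless robots must carry out a computation by steps of length one.
Moreover, a run can start anywhere, even in the middle of a computation
that the machine never performs.

\subsection{Related work}

Aminof \emph{et al.}~\cite{AMRZ} obtained undecidability results for
robots with memory on parameterized graphs. The oblivious case is due to
Sangnier \emph{et al.}~\cite{SSPT}, whose Theorems~2 and~3 we reprove.
(Numbering and comparisons refer to the arXiv version, the only one whose
proofs we have consulted. We know of no different proof.) For safety, they
simulate a two-counter machine with 42 robots and a cycle of six phases.
For reachability, they use a larger swarm and a theorem of
Mayr~\cite{Mayr} on space-bounded runs of a special class of three-counter
machines. They also show that synchronous and semi-synchronous safety are
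decidable, which we do not revisit.

We keep three ideas from~\cite{SSPT}: a delayed move can certify that the
initial configuration of the machine has occurred, the position of a robot
can record the phase of a copying operation, and malformed configurations
can be frozen. The arithmetic ingredients are also known. Storing counters
as exponents of primes is due to Minsky~\cite{Minsky}, and turning a
machine into one function that is affine on residue classes is due to
Conway~\cite{Conway}. Adding a clock and restarting upon halting is a
standard way of excluding spurious cycles; see the work of Blondel,
Cassaigne and Nichitiu~\cite{BCN} on periodic configurations. Finally,
oblivious robots have been used as computing devices on
graphs~\cite{FSVY} and in Euclidean space~\cite{DFSV}. In particular,
\cite{FSVY} already uses a long empty stretch of the network as a landmark.

\subsection{Contributions}

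Our robots do not execute instructions. The whole machine is compiled into
one function $f$ on integers, and the robots run the loop
\[
y:=f(x);\qquad x:=y.
\]
Neither assignment changes its own right-hand side, so each can be
performed by unit steps without memory. This takes one robot for $x$, one
for $y$, one to tell which assignment is under way, and two landmarks.

The function $f$ increases its argument, except that halting sends it to
$1$, from where the machine restarts. This serves both problems. For
safety, a landmark robot decides at the start of the computation to step
onto the node that represents $x=1$. For reachability, the loop has a
bounded execution, from any starting point, exactly when the machine halts,
so Mayr's theorem is not needed. The only result that we use without proof
is the undecidability of halting for two-counter machines.

\section{Model of Robots on a Ring}

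We recall the definitions of~\cite{SSPT}.

\subsection{Formal model}

A \emph{quantifier-free Presburger} (QFP) formula is a Boolean combination
of comparisons between linear terms and of congruences modulo constants.
A \emph{configuration} of $k$ robots on a ring of size $n\geq k$ is a
tuple $\mathbf p\in[0,n-1]^k$ of positions. It has a \emph{collision} if
two positions are equal.

A robot has one \emph{view} for each direction. This view lists the $k$
distances between consecutive robots, going once around the ring from that
robot in that direction, and its entries add up to $n$. If there is no
collision, the $2k$ views of a configuration are the cyclic shifts of any
one of them and of its reversal. If there is a collision, every view has an
entry $0$. The convention for placing these zeros will not matter, since
our protocols reject all such views.

A \emph{protocol} is a QFP formula $\phi(d_1,\dots,d_k)$ that is never
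satisfied by both views of a robot, unless they are equal. It tells a robot
to step in a direction whose view satisfies $\phi$, and to stay put if
there is none.

\subsection{The three semantics}

In a \emph{synchronous} step (mode $\mathrm s$), all robots look and then
obey the protocol simultaneously. In a \emph{semi-synchronous} step (mode
$\mathrm{ss}$), an arbitrary subset of them does so. In the
\emph{asynchronous} mode ($\mathrm{as}$), each robot alternates between
looking and doing what the protocol prescribed at its last look. Each robot
begins with a look, and the actions of different robots are interleaved
arbitrarily. We reserve the word \emph{move} for an actual change of
position, and call a move \emph{pending} between the look that causes it
and its execution.

We write $\Post_m(\phi,\mathbf p)$ for the set of configurations reachable
from $\mathbf p$ in mode $m$, including $\mathbf p$ itself.

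\subsection{Verification problems}

An instance consists of a protocol $\phi$, a QFP formula $\mathtt{Ring}$
on the size of the ring, and a QFP formula $\mathtt{Bad}$ or
$\mathtt{Goal}$ on the $k$ positions. The question is whether there are a
size $n$ satisfying $\mathtt{Ring}$ and a configuration $\mathbf p$ on that
ring such that:
\begin{itemize}
\item for $\SAFE_m$: $\mathbf p$ does not satisfy $\mathtt{Bad}$, but some
element of $\Post_m(\phi,\mathbf p)$ does;
\item for $\REACH_m$: no element of $\Post_m(\phi,\mathbf p)$ satisfies
$\mathtt{Goal}$.
\end{itemize}
From now on, $\mathtt{Ring}$ is the formula that is always true.

\section{Undecidability results}

Let $M$ be a deterministic machine with two counters $c_1,c_2$ and
instructions numbered $0,\dots,L-1$, where $L\geq2$. An instruction is an
\emph{increment} (add $1$ to $c_i$ and go to $\ell'$), a \emph{test} (if
$c_i>0$, subtract $1$ from it and go to $\ell'$, otherwise go to $\ell''$),
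or \emph{halt}. It is undecidable whether $M$ halts when started at
instruction $0$ with both counters zero~\cite{Minsky}.

\subsection{Reducing the machine to a loop}

Write an integer $x\geq L$ as $x=Lz+\ell$, with $z\geq1$ and $0\leq\ell<L$.
It represents the machine at instruction $\ell$, the counters $c_1$ and
$c_2$ being the exponents of $2$ and $3$ in $z$. Let $q=2$ if instruction
$\ell$ acts on $c_1$, and $q=3$ if it acts on $c_2$. Define
\[
f(Lz+\ell)=
\begin{cases}
L\cdot 5qz+\ell' & \text{if $\ell$ is an increment,}\\
L\cdot 5z/q+\ell' & \text{if $\ell$ is a test and $q\mid z$,}\\
L\cdot 5z+\ell'' & \text{if $\ell$ is a test and $q\nmid z$,}\\
1 & \text{if $\ell$ is halt,}
\end{cases}
\]
and $f(x)=L$ for $1\leq x<L$. In particular $f(1)=L$. This function has
three properties.
\begin{enumerate}
\item[(F1)] \emph{$M$ halts if and only if $f^j(L)=1$ for some $j$.}
Indeed, $L$ represents the initial configuration, and the first three cases
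perform one step of $M$, because the factor $5$ affects neither counter.
\item[(F2)] \emph{For all $x\geq1$, either $f(x)>x$ or $f(x)=1$.}
Indeed, the first three cases replace $z$ by a larger integer, as $5>q$.
\item[(F3)] \emph{The relations $y=f(x)$, $y<f(x)$ and $y>f(x)$ have QFP
definitions computable from $M$.} Indeed, for $x\geq L$, the residue of $x$
modulo $6L$ determines $\ell$ and the case that applies. On each such
class, $f$ is affine with rational coefficients, and we clear denominators.
\end{enumerate}

We now break the loop $y:=f(x);\ x:=y$ into unit steps. A \emph{state} is a
triple of integers $s=(x,y,b)$ with $x,y\geq1$ and $b\in\{1,2\}$. Its
successor is the state
\[
\sigma(s)=
\begin{cases}
(x,\ y+\sgn(f(x)-y),\ 1) & \text{if $b=1$ and $y\neq f(x)$,}\\
(x,\ y,\ 2) & \text{if $b=1$ and $y=f(x)$,}\\
(x+\sgn(y-x),\ y,\ 2) & \text{if $b=2$ and $x\neq y$,}\\
(x,\ y,\ 1) & \text{if $b=2$ and $x=y$.}
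\end{cases}
\]
Thus $\sigma$ changes exactly one coordinate, by $\pm1$. The \emph{orbit}
of a state $s_0$ consists of the states $s_j=\sigma^j(s_0)$ for $j\geq0$.
Let $\iota=(L,L,1)$.

\begin{lemma}\label{lem:loop}
The following are equivalent:
(i) $M$ halts;
(ii) the orbit of $\iota$ contains a state with $x=1$;
(iii) some state has a finite orbit.
\end{lemma}

\begin{proof}
From $(x,y,1)$, iterating $\sigma$ leads in a positive number of steps to
$(f(x),f(x),1)$, and meanwhile the first coordinate stays between $x$ and
$f(x)$. With (F1), this shows that (i) and (ii) are equivalent. If
$f^j(L)=1$, then $f^{j+1}(L)=L$, so the orbit of $\iota$ returns to
$\iota$. Hence (i) implies (iii).

Now take a finite orbit. It contains a state $(x,y,1)$, since any state
with $b=2$ leads to one with $b=1$. The sequence $x,f(x),f^2(x),\dots$ is
then bounded, so by (F2) it takes the value $1$ infinitely often. The first
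$1$ is followed by $L$, and later by another $1$. By (F1), $M$ halts.
\end{proof}

\subsection{Encoding the loop with five robots}

The \emph{width} of a state $s=(x,y,b)$ is $|s|=x+y+5$. We say that $s$
\emph{fits} on a ring of size $n$ if $2|s|<n$. A \emph{frame} is a choice of
an origin on the ring, of a direction called \emph{forward}, and of names
$X,T,B,A,Y$ for the five robots. Given a frame, a state $s$ that fits, and
$t\in\{0,1\}$, let $P_t(s)$ be the following configuration, with positions
counted forward from the origin, modulo $n$:
\[
\begin{array}{c|ccccc}
\text{robot} & X & T & B & A & Y\\ \hline
\text{position} & -x & -t & b & 5 & 5+y
\end{array}
\]
It has a collision if and only if $t=1$ and $x=1$.

A \emph{code} is a tuple $\langle x,b,5-b,y,w\rangle$ such that $(x,y,b)$
is a state and $w>x+y+5$. So a configuration has a code among its views if
and only if it equals $P_0(s)$, in some frame, for some $s$ that fits. The
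next lemma shows that the robots can then recover both the frame and $s$.

\begin{lemma}\label{lem:code}
Let $s$ fit. Exactly one of the ten views of $P_0(s)$ is a code, namely the
forward view of $X$. No view of $P_1(s)$ is a code.
\end{lemma}

\begin{proof}
A code has no zero entry, so we may assume that $P_t(s)$ has no collision.
The last entry of a code exceeds $n/2$, and the only such gap in $P_t(s)$
is $w=n-|s|$, between $Y$ and $X$. This leaves the forward view of $X$ and
the backward view of $Y$:
\[
\langle x-t,\ b+t,\ 5-b,\ y,\ w\rangle
\quad\text{and}\quad
\langle y,\ 5-b,\ b+t,\ x-t,\ w\rangle .
\]
In the former, the second and third entries add up to $5+t$, so it is a
code exactly when $t=0$. The latter is not a code, since its second entry
is at least $3$.
\end{proof}

The robots stay put if no view of the configuration is a code. In $P_0(s)$,
they obey two rules and otherwise stay put.
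\begin{enumerate}
\item[(R1)] If $\sigma(s)$ fits, then the one robot whose position differs
in $P_0(s)$ and $P_0(\sigma(s))$ moves to its new position. This robot is
$X$, $B$ or $Y$.
\item[(R2)] If $s=\iota$, then $T$ moves backward.
\end{enumerate}

\begin{lemma}\label{lem:protocol}
One can compute from $M$ a protocol $\phi_1$ that prescribes exactly the
moves of (R1), and a protocol $\phi_2$ that prescribes exactly those of (R1)
and (R2).
\end{lemma}

\begin{proof}
In terms of the code $g=\langle x,b,5-b,y,w\rangle$, the rules read as
follows. The condition $w>x+y+7$ says that a state of width $|s|+1$ fits.
\[
\begin{array}{c|l|l}
 & \text{moves forward if} & \text{moves backward if}\\ \hline
X & b=2\wedge x>y & b=2\wedge x<y\wedge w>x+y+7\\
T & \text{false} & b=1\wedge x=y=L\quad(\text{false for }\phi_1)\\
B & b=1\wedge y=f(x) & b=2\wedge x=y\\
A & \text{false} & \text{false}\\
Y & b=1\wedge y<f(x)\wedge w>x+y+7 & b=1\wedge y>f(x)
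\end{array}
\]
For a name $R$ and a direction $\varepsilon$, let $\rho_{R,\varepsilon}(g)$
say that $g$ is a code and satisfies the corresponding entry of the table.
This is a QFP formula by (F3). The view of $R$ in direction $\varepsilon$
is $\pi_{R,\varepsilon}(g)$, where the $\pi_{R,\varepsilon}$ are the ten
rotations and reflections of the five coordinates. Define
\[
\phi(d)\ :=\ \bigvee_{R,\varepsilon}
\rho_{R,\varepsilon}\bigl(\pi_{R,\varepsilon}^{-1}(d)\bigr).
\]
A view with a zero entry satisfies no disjunct. For any other view $d$, the
ten tuples $\pi_{R,\varepsilon}^{-1}(d)$ are the ten views of its
configuration, so $\phi(d)$ fails unless that configuration is some
$P_0(s)$. If $d$ is the view of $R$ in direction $\varepsilon$ in $P_0(s)$,
then by Lemma~\ref{lem:code} only the disjunct $(R,\varepsilon)$ is applied
to a code, and $\phi(d)$ is equivalent to $\rho_{R,\varepsilon}(g)$.
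Finally, the two entries of each row exclude each other, so $\phi$ is a
protocol.
\end{proof}

One invariant accounts for all asynchronous schedules.

\begin{lemma}\label{lem:async}
Fix a frame and a state $s_0$ that fits. Consider a finite asynchronous run
of $\phi_1$ or $\phi_2$ from $P_0(s_0)$, in which $T$ makes $t$ moves and
the other robots make $j$ moves in total. Then $t\leq1$, the state $s_j$
fits, and the run ends in $P_t(s_j)$. If $t=1$, then
$\iota\in\{s_0,\dots,s_j\}$.
\end{lemma}

\begin{proof}
We prove this by induction on the run, together with two more assertions.
\begin{enumerate}
\item[(a)] If a robot other than $T$ has a pending move, then $s_{j+1}$
fits and this move turns $P_t(s_j)$ into $P_t(s_{j+1})$. In particular,
there is at most one such robot.
\item[(b)] If $T$ has a pending move, then this move is backward, $t=0$,
and $\iota\in\{s_0,\dots,s_j\}$.
\end{enumerate}
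Initially nothing is pending. When $t=0$, a look can only create a pending
move given by (R1) or (R2), and this move satisfies (a) or (b). When $t=1$,
a look creates none, by Lemma~\ref{lem:code}. Staying put changes nothing.

If $T$ moves, then by (b) we reach $P_1(s_j)$, and $\iota$ has occurred.
Now (b) is vacuous, and (a) persists because the positions of the other
robots do not depend on $t$. If another robot moves, then by (a) we reach
$P_t(s_{j+1})$, and $s_{j+1}$ fits. Now (a) is vacuous, and (b) persists.
\end{proof}

\subsection{Results}

\begin{theorem}\label{th:safe}
$\SAFE_{\mathrm{as}}$ is undecidable, even for five robots, with all ring
sizes allowed and $\mathtt{Bad}=\bigvee_{i<j}p_i=p_j$.
\end{theorem}

\begin{proof}
We show that $M$ halts if and only if, on some ring, $\phi_2$ can lead from
a collision-free configuration to a collision.

Suppose that $M$ halts, and let $s_0=\iota$. By Lemma~\ref{lem:loop}, some
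$s_j$ has $x=1$. Take a ring on which $s_0,\dots,s_j$ fit, and start from
$P_0(\iota)$. First let $T$ look, so that its backward move is pending.
Then apply (R1) $j$ times, each look being followed at once by its move.
This brings $X$ to position $-1$. Finally let $T$ move: it collides
with $X$.

Conversely, take a run from a collision-free configuration to a collision.
Its first move results from a look at the initial configuration, which is
therefore $P_0(s_0)$ in some frame, for some $s_0$ that fits. By
Lemma~\ref{lem:async}, the run ends in some $P_t(s_j)$. As there is a
collision, $t=1$ and $s_j$ has $x=1$. The same lemma gives
$\iota\in\{s_0,\dots,s_j\}$, so $s_j$ lies in the orbit of $\iota$. By
Lemma~\ref{lem:loop}, $M$ halts.
\end{proof}

\begin{theorem}\label{th:reach}
For each $m\in\{\mathrm s,\mathrm{ss},\mathrm{as}\}$, $\REACH_m$ is
undecidable, even for five robots, with all ring sizes allowed and a fixed
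formula $\mathtt{Goal}$.
\end{theorem}

\begin{proof}
We use $\phi_1$, under which $T$ never moves. If $s_0$ fits, then in each
of the three modes
\begin{equation}\label{eq:post}
\Post_m\bigl(\phi_1,P_0(s_0)\bigr)
=\{P_0(s_j)\mid s_0,\dots,s_j\text{ all fit}\}.
\end{equation}
In modes $\mathrm s$ and $\mathrm{ss}$, this is immediate from (R1). In
mode $\mathrm{as}$, the inclusion $\subseteq$ follows from
Lemma~\ref{lem:async}, applied to all prefixes of a run. For $\supseteq$,
let each move follow its look at once.

The goal cannot mention $n$, so we use the position of $T$ as a lower bound
on $n$. Let $\mathtt{Goal}=\neg G$, where
\[
G\ :=\ (p_1<p_2<p_3\leq p_2+2)\ \wedge\ (p_2+5=p_4<p_5)\ \wedge\
\bigl(2(p_5-p_1)+2\leq p_2\bigr).
\]
Thus $G$ says that $\mathbf p$, as a tuple of integers, has the form
$(a-x,\ a,\ a+b,\ a+5,\ a+5+y)$ for a state $s=(x,y,b)$ with
$2|s|+2\leq a$. Below we use the frame with origin $a$ in which positions
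increase forward and robots $1,\dots,5$ are named $X,T,B,A,Y$. By
Lemma~\ref{lem:loop}, it suffices to show that the instance is positive if
and only if some state has a finite orbit.

Suppose that $s_0$ has a finite orbit. Choose $a$ with $2|s_j|+2\leq a$ for
all $j$, and let $n=2a$. Every $s_j$ fits, and no position of $P_0(s_j)$
wraps around the ring. By~\eqref{eq:post}, every configuration reachable
from $P_0(s_0)$ satisfies $G$.

Conversely, suppose that all of $\Post_m(\phi_1,\mathbf p)$ satisfies $G$,
on a ring of size $n$. Then $\mathbf p=P_0(s_0)$ with origin $a=p_2$, where
$2|s_0|+2\leq a<n$. We show by induction that $2|s_j|+2\leq a$ for all $j$,
so that the orbit of $s_0$ is finite. Assume the bound up to $j$. As
$|s_{j+1}|\leq|s_j|+1$, the states $s_0,\dots,s_{j+1}$ all fit.
By~\eqref{eq:post}, $\mathbf p'=P_0(s_{j+1})$ is reachable, so it satisfies
$G$. The integers $p'_5-p'_1$ and $|s_{j+1}|$ lie in $[1,n-1]$ and are
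congruent modulo $n$, so they are equal. Since $p'_2=a$, the last conjunct
of $G$ is the bound for $j+1$.
\end{proof}

\paragraph{More robots.}
Both theorems hold for every fixed $k>5$ as well. Put $h=5(k-4)$, replace
$A$ by $k-4$ motionless robots at positions $5,10,\dots,h$, and place $Y$
at $h+y$. The width becomes $|s|=x+y+h$, and codes become
$\langle x,b,5-b,5,\dots,5,y,w\rangle$ with $w>|s|$. In
Lemma~\ref{lem:code}, the backward view of $Y$ now has second entry $5$, so
it is still not a code. In Lemma~\ref{lem:protocol}, there are $2k$
disjuncts, and the condition on $w$ is $w>|s|+2$. The formula $G$ describes
the new layout, and $p_k-p_1$ replaces $p_5-p_1$. The arguments are
otherwise unchanged.

\section{Conclusion}

Both undecidability theorems of~\cite{SSPT} follow from a loop of two
assignments. With a delayed move, a collision detects whether the loop leads
from its initial state to $x=1$. Without that move, a fixed goal detects
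whether the loop has a bounded execution. Each of these conditions is
equivalent to halting. We do not claim that five robots is the minimum for
either problem.

\end{document}
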